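# A Short Convergence Proof for the Wang–Chang Univariate Global Optimization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Chang gave a two-phase algorithm that minimizes a continuously differentiable function on $[a,b]$ by using linear bounds on the function and on its derivative. We give a short proof of their finite convergence theorem by following the total length of the intervals that remain. If the linear lower bounds of the function have slopes at most $G$ in absolute value, the algorithm stops after $O(N+G(b-a)/\epsilon)$ steps, where $N$ is the number of initial intervals. No bound is needed on the slopes used for the derivative. The result is an $\epsilon$-global minimum, provided that end points of discarded monotone pieces are accounted for, as Wang and Chang stipulate. An example shows that this stipulation cannot be dropped.

**Key words:** univariate global optimization, linear lower bounding functions, covering methods, finite convergence.

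## 1. Introduction

A covering method discards parts of the feasible set on which the best known function value cannot be improved by more than a tolerance $\epsilon$. Early methods of this kind used a Lipschitz constant [3, 5, 6]. Bromberg and Chang [2] used linear lower bounding functions (LLBF's) instead. Wang and Chang [7] combined LLBF's with linear bounds on the derivative, and proved that the resulting two-phase algorithm converges in finitely many steps [7, Theorem 4.1].

Their proof treats the two phases separately and follows each region through its subdivisions. In the first phase it estimates the position of the dividing point. In the second it distinguishes three cases, according to the size of the derivative and the gap between the current and the best function values.

In this paper one observation replaces these arguments. Each new LLBF either eliminates its region or removes a length of at least $\epsilon/G$ from it, and subdivision does not change the total length. This also gives a step count linear in $1/\epsilon$. We then verify the accuracy of the output, which the proof in [7] leaves implicit.

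The underlying idea is classical. With a Lipschitz constant $L$, Evtushenko's scan [3] advances by at least $\epsilon/L$ per evaluation. The evaluation points of the Piyavskii–Shubert method are likewise $\epsilon/L$ apart; see [1], and [4] for finer counts. A similar estimate occurs in [7, (4.10)–(4.11)], where it is applied to the dividing point. Our contribution is to show that this estimate, applied to the total length, controls the whole algorithm.

Section 2 defines the operations on regions, and Section 3 recalls the basic algorithm. Section 4 states the two-phase algorithm and proves the theorem. Section 5 gives the example, and Section 6 contains some comments.

## 2. Linear Lower Bounding Functions

Let $f$ be continuously differentiable on $S=[a,b]$, let $f^*=\min_S f$, and fix $\epsilon,\delta>0$. A *region* is a closed subinterval $D=[x_0,x_1]$ of $S$, and $|D|$ is its length. An LLBF on $D$ is an affine function $l$ with

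$$l\le f \ \text{ on } D,\qquad l(p)=f(p), \tag{2.1}$$

where the *matching point* $p$ is $x_0$ (a left LLBF) or $x_1$ (a right LLBF). How these functions are constructed will not matter.

Let $\bar f$ be the lowest function value recorded so far. Each region carries a number $\alpha\le\min_D f$ and a saved LLBF, which may have been generated on a larger region. Three operations from [7, Section 3] are used.

*Cut.* To cut $D$ with $l$ is to replace it by the closure of

$$\{x\in D \mid l(x)<\bar f-\epsilon\}. \tag{2.2}$$

The region is deleted if this set is empty or if $\alpha\ge\bar f-\epsilon$.

*New cut.* Generate an LLBF on the current $D$, update $\alpha$, set $\bar f\leftarrow\min\{\bar f,f(p)\}$, and cut $D$ with this LLBF.

*Division.* Suppose that $D$ has survived cuts with a left and a right LLBF. Their slopes are then negative and positive, respectively, so the lines meet at a point $\hat x$. Replace $D$ by $D\cap(-\infty,\hat x]$ and $D\cap[\hat x,\infty)$, omitting an empty piece. The left LLBF is saved with the first piece and the right LLBF with the second.

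## 3. The Basic Algorithm

We keep the step numbers of [7]. Regions wait in two lists, $\mathcal P$ and $\mathcal Q$. Initially $\mathcal Q$ is empty, and $\mathcal P$ is a partition of $S$ into $N$ regions, each with an LLBF whose matched value has been recorded. In both loops below, deleting the current region returns control to Step 1.

**Algorithm 1: Basic algorithm**

*Step 1.* Stop if $\mathcal P$ is empty. Otherwise take out of $\mathcal P$ a region $D$ with least $\alpha$.

*Step 2.* Cut $D$ with its saved LLBF.

*Step 3.* If $|D|\le\delta$, put $D$ in $\mathcal Q$ and go to Step 1.

*Step 4.* Make a new cut from the other end of $D$.

*Step 5.* If $|D|\le\delta$, put $D$ in $\mathcal Q$ and go to Step 1.

*Step 6.* Divide $D$. Put each piece in $\mathcal Q$ if its length is at most $\delta$, and in $\mathcal P$ otherwise.

*Step 7.* If every region in $\mathcal P$ has $\alpha\ge\bar f-\epsilon$, delete these regions and stop. Otherwise go to Step 1.

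## 4. The Two-Phase Algorithm

### 4.1. STATEMENT OF THE ALGORITHM

The local phase also uses affine functions $l^d,L^d$ and constants $d_l,d_u$ such that

$$l^d\le f'\le L^d,\qquad d_l\le f'\le d_u\quad\text{on } D,\qquad l^d(x_0)=L^d(x_0)=f'(x_0).$$

Write the saved LLBF as $f_0+m_1(x-p)$ with $p\le x_0$; for a right LLBF, use the mirror image. Let $m_2=\min\{m_1,d_l\}$, or $m_2=m_1$ if no $d_l$ is available yet, and put

$$\Delta y=|m_1|(x_0-p)+|m_2|(x_1-x_0).$$

Since $m_2\le m_1$, we have

$$f(x)\ge f_0+m_1(x_0-p)+m_2(x-x_0)\ge f_0-\Delta y,\qquad x\in D. \tag{4.1}$$

**Algorithm 2: Two-phase algorithm**

**Phase I.** Run Algorithm 1. Then revisit each region of $\mathcal Q$ once, making the cuts of Steps 2 and 4 but no division.

**Phase II.** A flag, initially 0 or 1, alternates the work between $f$ and $f'$.

*Step 1.* Go to Phase III if $\mathcal Q$ is empty. Otherwise take out of $\mathcal Q$ a region $D$ with least $\alpha$.

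*Step 2.* If $\Delta y\le f_0-\bar f+\epsilon$, evaluate $f(x_0)$, save $x_0$ in a list $X^*$ when $f(x_0)\le\bar f+\epsilon$, and delete $D$.

*Step 3.* If the flag is 0, go to Step 7.

*Step 4.* Generate $l^d,L^d,d_l,d_u$. If $d_l\ge0$ or $d_u\le0$, delete $D$.

*Step 5.* If $|f'(x_0)|\le\epsilon$ and $f_0-\bar f\le\epsilon$, make new cuts from both ends and divide $D$. Keep one piece as $D$, put the other in $\mathcal Q$, and go to Step 8.

*Step 6.* Replace $D$ by $\{x\in D\mid l^d(x)\le0\le L^d(x)\}$, deleting it if empty. Go to Step 8.

*Step 7.* Make a new cut from the left end of $D$.

*Step 8.* Reverse the flag and go to Step 2.

**Phase III.** Return the best point among those of $X^*$ and the point at which $\bar f$ was attained.

Step 6 collects in one formula the subcases of Case 2 in [7, Section 4.1]. Step 7 is the first "major step" described there, which shrinks the region by the rule (2.2).

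Steps 4 and 6 remove intervals on which $f$ is monotone. Wang and Chang justify this by stipulating that the end values are accounted for by $\bar f$ or by a neighboring region [7, Section 4.1, Case 1]. Their step list does not repeat the stipulation, so we state it explicitly.

**(E)** When Step 4 or 6 of Phase II removes a monotone piece, let $e$ be an end point of the piece at which $f$ is least. Either $e$ belongs to a region that remains, or $f(e)$ is recorded in $\bar f$.

### 4.2. CONVERGENCE

THEOREM 4.1. (*Finite convergence*). *Let $f$ be continuously differentiable on $[a,b]$, let $\epsilon>0$, and suppose that the slopes of the LLBF's of $f$ are at most $G>0$ in absolute value. Put $K=\lfloor G(b-a)/\epsilon\rfloor$. Then Algorithm 2 stops after $O(N+K)$ steps, with or without* (E). *Under* (E), *it returns a point with function value at most $f^*+\epsilon$.*

*Proof.* Put $c=\epsilon/G$.

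1. *Counting cuts.* At a new cut we have $l(p)=f(p)\ge\bar f$, so

$$l(x)\ge\bar f-\epsilon\qquad\text{whenever } |x-p|\le c. \tag{4.2}$$

Since $p$ is an end point of $D$, the cut either deletes $D$ or shortens it by at least $c$. In the second case call the cut *partial*.

The total length of all regions, including the current one, starts at $b-a$ and never increases. Hence there are at most $K$ partial cuts. Each division directly follows a partial cut and adds at most one region. Hence there are at most $K$ divisions and at most $N+K$ deletions.

2. *Counting passes through the loops.* Each pass of Algorithm 1 takes a region out of $\mathcal P$, and only a division puts regions back. So there are at most $N+2K$ passes. The rest of Phase I visits at most $N+K$ regions.

In Phase II, start a pass at each execution of Step 2. At most $N+2K$ passes contain a deletion or a partial cut. Any other pass runs Step 6 and sets the flag to 0, so the next pass does contain a deletion or a partial cut. Thus there are at most $2(N+2K)$ passes. Every pass has a bounded number of steps, which proves the first assertion.

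3. *Accuracy.* Assume (E), and suppose that $\bar f>f^*+\epsilon$ at the end. Since $\bar f$ never increases, this inequality holds throughout the run. We claim that some region always contains a global minimizer, as is true initially.

Divisions discard nothing. Cuts, tests on $\alpha$, and Step 2 of Phase II discard only points with $f\ge\bar f-\epsilon>f^*$, by (2.1), (2.2) and (4.1). If a removed monotone piece contains a global minimizer, then its end point $e$ is one too. Its value $f^*$ cannot have been recorded in $\bar f$, so by (E) it belongs to a remaining region.

This proves the claim. But no region remains when the algorithm stops, a contradiction. Hence $\bar f\le f^*+\epsilon$, and the returned point has value at most $\bar f$. ∎

## 5. An Example

Condition (E) does not follow from the step list, and the accuracy assertion can fail without it.

Take $f(x)=x^2$ on $[-1,1]$, with $N=1$, $\delta=2$ and $\epsilon=0.1$. Give the left and right LLBF's slopes $-100$ and $100$, and take $\alpha=0$. Let $l^d=f'$, let $L^d$ have slope $100$, and take $d_l=2x_0$, $d_u=2x_1$. Each cut then removes a length of at most $0.011$.

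Phase I makes no division. In Phase II, the first pass with flag 1 reaches Step 6, which moves $x_0$ by at most $0.02$ and moves $x_1$ to $0$. The next such pass finds $d_u=0$ and deletes the region. The test in Step 2 never succeeds, because $\Delta y\ge100|D|\ge90$.

At most five cuts occur in all, so $f$ is evaluated only at points with $|x|\ge0.9$. The returned value is at least $0.81$, although $f^*=0$. Under (E), the last deletion records $f(0)=0$.

## 6. Discussion

The termination proof uses nothing about Steps 4 and 6 of Phase II except that they do not enlarge a region. In particular, the bound assumed in [7] on the slopes of $l^d$ and $L^d$ is unnecessary. The order in which regions are selected and the position of $\hat x$ are also irrelevant. Theorem 4.1 therefore remains true if these choices are changed, or if saved LLBF's are reused at the more cautious level $\bar f$.

The cut is defined in [7, Section 3] at level $\bar f-\epsilon$, as in (2.2). The estimate [7, (4.13)] counts only the part removed at level $\bar f$, and this is why that proof needs the derivative steps to make progress.

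For completeness, consider the variant in which *all* cuts are made at level $\bar f$, and a region is deleted as soon as its LLBF's show that $f\ge\bar f-\epsilon$ on it. Assume, as in [7], that the slopes of $l^d$ and $L^d$ are also bounded by $G$. This variant terminates too, by the following argument, which borrows the case distinction of [7].

The initial partition points and the points $\hat x$ split $S$ into cells. Each region lies in its own cell, together with its matching points. At a division both lines are below $\bar f-\epsilon$ at $\hat x$, so by (4.2) both new cells are longer than $c$. Hence there are at most $K$ divisions, and Phase I ends as before.

After the last division, Step 5 of Phase II can only delete when its test succeeds. A Step 7 that does not delete removes a length of at least $c$ if $f_0-\bar f>\epsilon$. If instead $f_0-\bar f\le\epsilon$, the next pass either deletes the region or reaches Step 6 with $|f'(x_0)|>\epsilon$, and then removes a length of at least $c$. So Phase II ends as well. The proof of accuracy under (E) is unchanged.
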